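\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OP}{O_{\mathbb{P}}}
\newcommand{\oP}{o_{\mathbb{P}}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\tb}{\widetilde{\boldsymbol{\beta}}}
\newcommand{\ta}{\widetilde{\boldsymbol{\alpha}}}
\newcommand{\tX}{\widetilde{\boldsymbol{X}}}
\newcommand{\A}{\boldsymbol{A}}
\newcommand{\B}{\boldsymbol{B}}
\newcommand{\D}{\boldsymbol{D}}
\newcommand{\F}{\boldsymbol{F}}
\newcommand{\G}{\boldsymbol{G}}
\newcommand{\J}{\boldsymbol{J}}
\newcommand{\U}{\boldsymbol{U}}
\newcommand{\V}{\boldsymbol{V}}
\newcommand{\W}{\boldsymbol{W}}
\newcommand{\X}{\boldsymbol{X}}
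\newcommand{\Z}{\boldsymbol{Z}}
\newcommand{\De}{\boldsymbol{\Delta}}
\newcommand{\ba}{\boldsymbol{a}}
\newcommand{\bb}{\boldsymbol{b}}
\newcommand{\br}{\boldsymbol{r}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\bx}{\boldsymbol{x}}

\begin{document}

\title{A Short Proof of the Bahadur Representation for the Distributed Linear Support Vector Machine}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Inference for a classifier trained on distributed data rests on a linear approximation of its coefficients. Wang, Yang, Chen and Liu obtained such a Bahadur representation for their multi-round distributed linear-type (MDL) estimator of the linear support vector machine in diverging dimension. This paper gives a short, self-contained proof of their theorem. Each round of the estimator solves a linear system. We estimate the residual of that system as a function of the unknown, which makes separate analyses of its matrix and its right-hand side unnecessary. The kernel of the residual is an exact derivative, so the fundamental theorem of calculus replaces the second-order expansions of the original proof. One bound on a moment generating function then controls the bias and the fluctuation together. The remainder and the growth conditions are unchanged, the condition on the densities is weaker, and asymptotic normality follows.
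\end{abstract}

\section{Introduction}
\label{sec:intro}

When a training set is spread over many machines, or does not fit in the memory of one, a classifier has to be assembled from summaries of the separate batches. To attach confidence intervals to its coefficients, one needs to know that the assembled estimator behaves like a sample mean. A representation in the sense of \citet{bahadur} says this with an explicit remainder.

This paper concerns the representation proved by \citet{wycl} for the linear support vector machine (SVM) of \citet{cortes}. There are $n$ observations in dimension $p$, stored in batches of size $m$. The multi-round distributed linear-type (MDL) estimator starts from a rough fit and improves it $q$ times. Round $g$ solves a linear system built from the hinge loss, smoothed by a function $H$ at a bandwidth $h_g$. The main theorem of \citet{wycl}, their Theorem~4.3,\footnote{Numbers of results in \citet{wycl} refer to the arXiv version.} linearizes the output with a remainder of order
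\[
\sqrt{ph_q\log n/n}+(p/m)^{2^{q-1}}+\lambda^2,
\]
where $\lambda$ is the ridge parameter.

The proof must cope with a kink in the loss, a binary response, and a starting value that depends on the data and lives in a space of growing dimension. The original argument deals with these difficulties twice, once for the right-hand side of the linear system and once for its matrix. Its longest step expands two expectations to second order and checks that the first-order terms cancel. We avoid both the duplication and the expansions by means of two observations.
\begin{enumerate}
\item It is enough to approximate the \emph{residual} of the linear system, uniformly in the starting value and in the unknown. The residual is affine in the unknown and its slope is, up to sign, the matrix of the system. The matrix therefore needs no analysis of its own.
\item The leading term in the mean of the residual is given by the identity
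\begin{equation}\label{eq:identity}
\int_{\R}\bigl\{H(z-s)+(z-t)H'(z-s)-I\{z\ge0\}\bigr\}\,dz
=\Bigl[(z-t)H(z-s)-z_+\Bigr]_{-\infty}^{\infty}=-t.
\end{equation}
Here $s$ carries the error of the starting value and $t$ carries the unknown. The answer does not contain $s$, so the starting value has no first-order effect.
\end{enumerate}
What remains is to bound one scalar moment generating function and to take a maximum over one finite grid. The proof quotes no concentration inequality, no result on empirical processes, and no lemma from the earlier papers.

Section~\ref{sec:related} reviews earlier work and says which ideas we take from it. Section~\ref{sec:method} recalls the estimator and introduces the residual. Section~\ref{sec:theory} states the results, and Section~\ref{sec:conclusion} concludes. All proofs are in Appendix~\ref{app}.

\section{Related Works}
\label{sec:related}

\citet{koo} proved a Bahadur representation for the ordinary linear SVM with $p$ fixed. The MDL estimator, and Theorems~\ref{thm:bahadur} and~\ref{thm:normal} below, are due to \citet{wycl}. They build on the smoothing device of \citet{horowitz} and on the quantile regression estimator of \citet{clz}. Theirs is the only proof of the MDL representation that we know of. It uses three lemmas: an expansion of the mean of the smoothed score, an expansion of the mean of the weighted Gram matrix, and a weighted exponential moment bound (their Lemmas~A.1--A.3). Two uniform deviation arguments follow. These refer to \citet{czz} for nets on the sphere, to \citet{cailiu} for an exponential inequality, and to two proofs in \citet{clz} for the discretization and for the concentration of the matrix.

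A second line of research smooths the loss by convolution, which preserves convexity. See \citet{fgh}, \citet{hptz} and \citet{tbz} for quantile regression, and \citet{rbz} and \citet{zxz} for the SVM. These papers obtain Bahadur representations for other estimators, defined through convex smoothed objectives. The MDL estimator is a finite iterate derived from a nonconvex smoothing, and is not among them.

Several of our ingredients are borrowed. Deriving a representation from the uniform linearity of an estimating function is classical \citep{bickel,heshao}. Conditioning on the label and on all covariates but one is the slicing technique of \citet{wycl}, and the induction over the rounds is that of \citet{clz} and \citet{wycl}. Both papers also combine exponential moments with a fine grid, and the elementary bound on $e^y$ that we use is the one behind the inequality of \citet{cailiu}. Integration by parts is a standard way to find the bias of a smoothed score \citep[see, e.g.,][]{kaplansun}. Our contribution is to keep the starting value and the unknown as two free arguments of one estimating function, and to notice that \eqref{eq:identity} then applies.

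\section{Methodology}
\label{sec:method}

\subsection{Preliminaries}

Let $(\X_i,y_i)$, $1\le i\le n$, be independent copies of $(\X,Y)\in\R^p\times\{-1,1\}$. Put $\tX=(1,X_1,\dots,X_p)^\T$ and $\X_{-1}=(X_2,\dots,X_p)^\T$. The data enter only through
\[
\Z=Y\tX,\qquad\text{which satisfies}\qquad \Z\Z^\T=\tX\tX^\T.
\]
The target $\tb^*=(\beta_0^*,\dots,\beta_p^*)^\T$ minimizes $\E(1-\Z^\T\tb)_+$. Let $\epsilon=1-\Z^\T\tb^*$, define $\Z_i$ and $\epsilon_i$ in the same way, and set
\[
\A_n=\frac1n\sum_{i=1}^n\Z_iI\{\epsilon_i\ge0\},\qquad
\D=\E[\delta(\epsilon)\Z\Z^\T],\qquad
\G=\E[I\{\epsilon\ge0\}\Z\Z^\T].
\]
Here $\delta$ is the Dirac delta, and \eqref{eq:D} below writes $\D$ as an ordinary expectation. The intercept is not penalized, so the ridge term involves $\lambda\ge0$ and $\J=\mathrm{diag}(0,1,\dots,1)$.

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|\cdot\|_F$ for the Frobenius norm. Orders of magnitude of vectors refer to $\|\cdot\|$. Limits are taken as $n\to\infty$, and $p$, $m$, $h$, $\lambda$ and the law of $(\X,Y)$ may vary with $n$. The letters $c$ and $C$ denote positive constants that do not depend on $n$ and may change from line to line.

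\subsection{The MDL Estimator}

For a starting value $\ta\in\R^{p+1}$ and a bandwidth $h>0$, let
\begin{align*}
\U_h(\ta)&=\frac1n\sum_{i=1}^n\Z_i\left\{H\Bigl(\frac{1-\Z_i^\T\ta}{h}\Bigr)+\frac1hH'\Bigl(\frac{1-\Z_i^\T\ta}{h}\Bigr)\right\},\\
\V_h(\ta)&=\frac1{nh}\sum_{i=1}^n\Z_i\Z_i^\T H'\Bigl(\frac{1-\Z_i^\T\ta}{h}\Bigr).
\end{align*}
Both sums can be accumulated over batches of size $m\le n$. One round replaces $\ta$ by the solution $\tb^+$ of
\begin{equation}\label{eq:round}
\V_h(\ta)\,\tb^+=\U_h(\ta)-\lambda\J\ta.
\end{equation}
If $\V_h(\ta)$ is singular, define $\tb^+$ arbitrarily; the probability of this event will tend to zero. Given an initial estimator $\tb^{(0)}$, the MDL estimator $\tb^{(g)}$ is the result of one round with $\ta=\tb^{(g-1)}$ and $h=h_g$.

\subsection{A Single Estimating Function}

Equation \eqref{eq:round} reads $\F_h(\ta,\tb^+)=\lambda\J\ta$, where
\begin{equation}\label{eq:F}
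\begin{aligned}
\F_h(\ta,\tb)&=\U_h(\ta)-\V_h(\ta)\tb\\
&=\frac1n\sum_{i=1}^n\Z_i\left\{H\Bigl(\frac{1-\Z_i^\T\ta}{h}\Bigr)+\frac{1-\Z_i^\T\tb}{h}H'\Bigl(\frac{1-\Z_i^\T\ta}{h}\Bigr)\right\}.
\end{aligned}
\end{equation}
We compare this residual with $\A_n-\D(\tb-\tb^*)$, which involves neither $\ta$ nor $h$. The error of the comparison is
\begin{equation}\label{eq:Delta}
\De_h(\ta,\tb)=\F_h(\ta,\tb)-\A_n+\D(\tb-\tb^*).
\end{equation}

\section{Theoretical Results}
\label{sec:theory}

We work under the following conditions.
\begin{enumerate}
\item[(C0)] $\E[\Z I\{\epsilon\ge0\}]=\boldsymbol 0$, and the eigenvalues of $\D$ lie in $[c,c^{-1}]$.
\item[(C1)] $|\beta_1^*|\ge c$ and $\|\tb^*\|\le C$.
\item[(C2)] Given $(Y,\X_{-1})$, the variable $X_1$ has a density that is bounded by $C$ and is $C$-Lipschitz.
\item[(C3)] $p\log n=o(nh)$, and $\E\exp\{c(\bv^\T\X)^2\}\le C$ whenever $\|\bv\|\le1$.
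\item[(C4)] $H$ is a fixed, twice differentiable function with bounded second derivative, equal to $0$ on $(-\infty,-1]$ and to $1$ on $[1,\infty)$. Also $h=o(1)$.
\end{enumerate}
Each follows from the condition with the same label in \citet{wycl}. Their (C2) also bounds $xf$, $x^2f$, $xf'$ and $x^2f'$, where $f$ is the conditional density, and we do not need these four bounds. As in their paper, the requirements on $h$ apply to every bandwidth in use. Put
\[
\rho(h)=\sqrt{\frac{ph\log n}{n}}+h^2,
\]
and note that $\rho(h)=o(h)$ by (C3) and (C4). The next proposition is the only uniform estimate in the paper.

\begin{proposition}\label{prop:linear}
Assume (C0)--(C4). For every fixed $K\ge1$,
\[
\E\sup\bigl\{\|\De_h(\ta,\tb)\|:\ \|\ta-\tb^*\|\le Kh,\ \|\tb-\tb^*\|\le Kh\bigr\}=O(\rho(h)).
\]
\end{proposition}

Evaluating it at the solution of \eqref{eq:round} describes one round.

\begin{proposition}\label{prop:round}
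Assume (C0)--(C4) and $h\ge\max(\lambda,\sqrt{p/n})$. Let $\ta$ be any random vector, possibly depending on all the data, with $\ta-\tb^*=\OP(h)$. Then $\V_h(\ta)$ is invertible with probability tending to one, and
\[
\tb^+-\tb^*=\D^{-1}(\A_n-\lambda\J\tb^*)+\OP(\rho(h)).
\]
\end{proposition}

Induction over the rounds gives the main theorem.

\begin{theorem}[\citealp{wycl}, Theorem 4.3]\label{thm:bahadur}
Fix an integer $q\ge1$ and let
\[
h_g=\max\bigl(\lambda,\ \sqrt{p/n},\ (p/m)^{2^{g-2}}\bigr),\qquad 1\le g\le q.
\]
Assume (C0)--(C4), $p=O(m/(\log n)^2)$, $\lambda=O(1/\log n)$ and $\tb^{(0)}-\tb^*=\OP(\sqrt{p/m})$. Then
\[
\tb^{(q)}-\tb^*=\D^{-1}\Bigl(\frac1n\sum_{i=1}^ny_i\tX_iI\{\epsilon_i\ge0\}-\lambda\J\tb^*\Bigr)+\br_n,
\]
where
\begin{equation}\label{eq:remainder}
\|\br_n\|=\OP\left(\sqrt{\frac{ph_q\log n}{n}}+\Bigl(\frac pm\Bigr)^{2^{q-1}}+\lambda^2\right).
\end{equation}
\end{theorem}

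\begin{theorem}[\citealp{wycl}, Theorem 4.4]\label{thm:normal}
In the setting of Theorem~\ref{thm:bahadur}, suppose that $\lambda=o(n^{-1/2})$, $p=o(n^{1/3}/(\log n)^{2/3})$ and
\begin{equation}\label{eq:q}
q\ge1+\log_2\frac{\log(n/p)}{\log(m/p)}.
\end{equation}
Then, for any nonrandom nonzero vectors $\bv\in\R^{p+1}$,
\[
\frac{\sqrt n\,\bv^\T(\tb^{(q)}-\tb^*)}{\sqrt{\bv^\T\D^{-1}\G\D^{-1}\bv}}\longrightarrow\mathcal N(0,1)\quad\text{in distribution}.
\]
\end{theorem}

The original statement also lists $n=O(m^A)$ and $p=o(m^\nu)$ with $\nu<1$. The role of these assumptions is to guarantee that some fixed $q$ satisfies \eqref{eq:q}.

\begin{remark}[The two estimates of the original proof]
Proposition~\ref{prop:linear} contains both Propositions~4.1 and~4.2 of \citet{wycl}, with the same rates. Its value at $\tb=\tb^*$ is their estimate for the smoothed score. Its slope in $\tb$ is their estimate for the Gram matrix; see \eqref{eq:slope}.
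\end{remark}

\section{Conclusions and Future Works}
\label{sec:conclusion}

The Bahadur representation of the MDL estimator follows from one linear approximation of the equation that each round solves. Identity \eqref{eq:identity} explains why a starting error of order $h$ leaves a bias of order only $h^2$, and why $H$ need not be symmetric or monotone. As in the original theorem, the number of rounds is fixed and the rate of the initial estimator is a hypothesis. We have not revisited the variance estimator or the communication-efficient variant of \citet{wycl}. It would be interesting to see whether the same approach helps with sparse versions of the estimator when $p$ exceeds $n$.

\appendix
\section{Proofs for Results}
\label{app}

\subsection{Technical Lemmas}

For $z\in\R$ and $\bx=(r,s,t)^\T\in\R^3$, define
\[
\psi(z,\bx)=r\bigl\{H(z-s)+(z-t)H'(z-s)-I\{z\ge0\}\bigr\}.
\]

\begin{lemma}\label{lem:psi}
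Under (C4),
\begin{enumerate}
\item[(a)] $\psi(z,\bx)=0$ if $|z|>1+\|\bx\|$;
\item[(b)] $|\psi(z,\bx)|+\|\nabla_{\bx}\psi(z,\bx)\|\le C(1+\|\bx\|)^2$;
\item[(c)] $\int_\R\psi(z,\bx)\,dz=-rt$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $|z|>1+|s|$, then $H(z-s)=I\{z\ge0\}$ and $H'(z-s)=0$, which gives (a). The functions $H$, $H'$ and $H''$ are bounded, and $|z-t|\le1+|s|+|t|$ wherever $H'(z-s)$ or $H''(z-s)$ is nonzero. Since the indicator does not depend on $\bx$, this gives (b). Part (c) is \eqref{eq:identity}: the antiderivative $(z-t)H(z-s)-z_+$ equals $0$ for $z<-1-|s|$ and $-t$ for $z>1+|s|$.
\end{proof}

We next separate $\epsilon$ from the rest of $\Z$. Let
\[
\ba=(0,1/\beta_1^*,0,\dots,0)^\T,\qquad \W=\Z+\epsilon\ba.
\]
Then $\|\ba\|\le C$ by (C1). The variable $X_1$ cancels in $\W$, so $\W$ is a function of $(Y,\X_{-1})$. Given $(Y,\X_{-1})$, the variable $\epsilon$ is affine in $X_1$ with slope $-Y\beta_1^*$. By (C1) and (C2), it has a conditional density $\varphi$ that is bounded by $C$ and is $C$-Lipschitz. As $\Z=\W-\epsilon\ba$, integrating the Dirac delta against this density gives
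\begin{equation}\label{eq:D}
\D=\E[\varphi(0)\W\W^\T].
\end{equation}

Fix $K\ge1$; constants may now depend on $K$. Let $\mathcal B$ be the set of $3\times(p+1)$ matrices $\B$ whose rows $\bu^\T,\bw^\T,\bb^\T$ have norm at most $K$. For any $\bv$ we have $\bv^\T\W=\bv^\T\ba+\{\bv-(\bv^\T\ba)\tb^*\}^\T\Z$. Applying this to the three rows, and using (C1), (C3) and H\"older's inequality, we get
\begin{equation}\label{eq:R}
\E\exp(cR^2)\le C\quad\text{for all }\B\in\mathcal B,\qquad\text{where } R=1+\|\B\W\|.
\end{equation}

\begin{lemma}\label{lem:mgf}
Assume (C0)--(C4). There is a constant $\tau_0>0$ such that, for all large $n$, all $\B\in\mathcal B$ and all $0<\tau\le\tau_0$,
\[
\E\exp\bigl[\tau\{\psi(\epsilon/h,\B\Z)+h\,\bu^\T\D\bb\}\bigr]\le\exp\{C\tau h(h+\tau)\}.
\]
\end{lemma}

\begin{proof}
Write $\xi=\psi(\epsilon/h,\B\Z)$ and condition on $(Y,\X_{-1})$. Then $\epsilon/h$ has density $h\varphi(hz)$, and when $\epsilon/h=z$ the vector $\B\Z$ equals
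\[
\bx_z=\B\W-hz\B\ba.
\]
For large $n$ we have $h\|\B\ba\|\le1/2$ for all $\B\in\mathcal B$, so that $1+\|\bx_z\|\le R+|z|/2$. If $|z|>2R$, both $\psi(z,\bx_z)$ and $\psi(z,\bx_0)$ therefore vanish, by Lemma~\ref{lem:psi}(a). If $|z|\le2R$, then $1+\|\bx\|\le2R$ on the segment from $\bx_0$ to $\bx_z$, and Lemma~\ref{lem:psi}(b) gives
\[
|\psi(z,\bx_z)|\le CR^2,\qquad
|\psi(z,\bx_z)\varphi(hz)-\psi(z,\bx_0)\varphi(0)|\le ChR^3.
\]
Integrating over $|z|\le2R$ and using Lemma~\ref{lem:psi}(c) at $\bx_0=\B\W$, we obtain
\begin{align*}
\bigl|\E[\xi\mid Y,\X_{-1}]+h\varphi(0)(\bu^\T\W)(\bb^\T\W)\bigr|&\le Ch^2R^4,\\
\E[\xi^2e^{\tau_0|\xi|}\mid Y,\X_{-1}]&\le ChR^5e^{C\tau_0R^2}.
\end{align*}
Take expectations. By \eqref{eq:D} and \eqref{eq:R}, we have $\E\xi\le-h\,\bu^\T\D\bb+Ch^2$ and, for a small enough constant $\tau_0$, $\E[\xi^2e^{\tau_0|\xi|}]\le Ch$. Since $e^y\le1+y+y^2e^{|y|}$,
\[
\E e^{\tau\xi}\le1+\tau\E\xi+C\tau^2h\le\exp\bigl(-\tau h\,\bu^\T\D\bb+C\tau h^2+C\tau^2h\bigr).\qedhere
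\]
\end{proof}

\subsection{Proofs of the Main Results}

\begin{proof}[Proof of Proposition~\ref{prop:linear}]
For $\B\in\mathcal B$, formulas \eqref{eq:F} and \eqref{eq:Delta} give
\[
\Gamma(\B):=\bu^\T\De_h(\tb^*+h\bw,\tb^*+h\bb)=\frac1n\sum_{i=1}^n\bigl\{\psi(\epsilon_i/h,\B\Z_i)+h\,\bu^\T\D\bb\bigr\}.
\]
Every unit vector is allowed as $\bu$, so it suffices to bound $\E\sup_{\mathcal B}\Gamma$. Choose $\tau=\sqrt{p\log n/(nh)}$. Then $\rho(h)=h(h+\tau)$, and $\tau\to0$ by (C3).

Let $\mathcal B_0$ consist of the matrices in $\mathcal B$ whose entries are multiples of $n^{-3}$. It has at most $(2Kn^3+1)^{3(p+1)}$ elements. By Jensen's inequality, independence and Lemma~\ref{lem:mgf},
\[
\E\max_{\mathcal B_0}\Gamma\le\frac1{n\tau}\log\sum_{\B\in\mathcal B_0}\E e^{n\tau\Gamma(\B)}
\le\frac{Cp\log n}{n\tau}+Ch(h+\tau)\le C\rho(h).
\]
Rounding the entries of $\B\in\mathcal B$ toward zero gives $\B'\in\mathcal B_0$ with $\|\B-\B'\|_F\le C\sqrt p\,n^{-3}$. By Lemma~\ref{lem:psi}(b) and $\|\D\|\le C$,
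\[
|\Gamma(\B)-\Gamma(\B')|\le\frac{C\sqrt p}{n^3}\cdot\frac1n\sum_{i=1}^n(1+\|\Z_i\|)^3.
\]
The right side does not depend on $\B$. Since $\E\|\Z\|^3\le Cp^{3/2}$ by (C3), and $p\le n$ for large $n$, its mean is at most $C/n\le Ch\tau^2\le C\rho(h)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:round}]
A random vector at distance $\OP(h)$ from $\tb^*$ lies within $Kh$ of $\tb^*$ with probability as close to one as we wish, if $K$ is large. By Markov's inequality, Proposition~\ref{prop:linear} thus gives $\De_h=\OP(\rho(h))$ at such random arguments, however they depend on the data. We use this three times.

First, $\De_h(\ta,\cdot)$ is affine with slope $\D-\V_h(\ta)$, so
\begin{equation}\label{eq:slope}
\|\V_h(\ta)-\D\|=\frac1h\sup_{\|\bb\|\le1}\|\De_h(\ta,\tb^*+h\bb)-\De_h(\ta,\tb^*)\|=\OP(\rho(h)/h)=\oP(1).
\end{equation}
By (C0), with probability tending to one, $\V_h(\ta)$ has an inverse of norm at most $C$. We work on this event.

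Second, the summands of $\A_n$ are centered by (C0). Hence $\E\|\A_n\|^2\le\E\|\Z\|^2/n$, and
\begin{equation}\label{eq:An}
\A_n=\OP(\sqrt{p/n}).
\end{equation}
It follows from \eqref{eq:round} and $h\ge\max(\lambda,\sqrt{p/n})$ that
\[
\tb^+-\tb^*=\V_h(\ta)^{-1}\{\A_n+\De_h(\ta,\tb^*)-\lambda\J\ta\}=\OP(h).
\]

Third, we may now take $\tb=\tb^+$ in \eqref{eq:Delta}. Since $\F_h(\ta,\tb^+)=\lambda\J\ta$ and $\lambda\J(\ta-\tb^*)=\OP(h^2)$,
\[
\D(\tb^+-\tb^*)=\A_n-\lambda\J\ta+\De_h(\ta,\tb^+)=\A_n-\lambda\J\tb^*+\OP(\rho(h)).
\]
Multiplying by $\D^{-1}$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bahadur}]
For large $n$, the growth conditions give $h_g\le h_1=O(1/\log n)$ and $h_g^2\le h_{g+1}$. Thus $\rho(h_g)=O(\sqrt{p/n}+h_g^2)=O(h_{g+1})$ for $g<q$.

We claim that $\tb^{(g-1)}-\tb^*=\OP(h_g)$ for $1\le g\le q$. For $g=1$ this holds because $h_1\ge\sqrt{p/m}$. If it holds for some $g<q$, then Proposition~\ref{prop:round} and \eqref{eq:An} give
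\[
\tb^{(g)}-\tb^*=\OP\bigl(\sqrt{p/n}+\lambda+\rho(h_g)\bigr)=\OP(h_{g+1}),
\]
which proves the claim. Proposition~\ref{prop:round}, applied to round $q$, now yields $\br_n=\OP(\rho(h_q))$. This implies \eqref{eq:remainder}, since $h_q^2\le\lambda^2+p/n+(p/m)^{2^{q-1}}$ and $p/n\le\sqrt{ph_q/n}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:normal}]
We may take $\|\bv\|=1$. By \eqref{eq:q}, $(p/m)^{2^{q-1}}\le p/n$, so $h_q=\sqrt{p/n}$ for large $n$. Then \eqref{eq:remainder} gives $\br_n=\OP((p/n)^{3/4}\sqrt{\log n})=\oP(n^{-1/2})$. As $\lambda=o(n^{-1/2})$,
\[
\sqrt n\,\bv^\T(\tb^{(q)}-\tb^*)=\frac1{\sqrt n}\sum_{i=1}^n\bv^\T\D^{-1}\Z_iI\{\epsilon_i\ge0\}+\oP(1).
\]
The summands are independent and centered, with variance $\sigma^2=\bv^\T\D^{-1}\G\D^{-1}\bv$. Their third absolute moments are bounded, by (C0) and (C3).

It remains to bound $\sigma^2$ from below. For a unit vector $\bu$ and $0<\eta\le1$, the bounds on $\varphi$ together with \eqref{eq:D} and \eqref{eq:R} give
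\[
\bu^\T\G\bu\ge\E\int_0^\eta(\bu^\T\W-z\,\bu^\T\ba)^2\varphi(z)\,dz\ge\eta\,\bu^\T\D\bu-C\eta^2.
\]
Taking for $\eta$ a small constant and using (C0), we get $\bu^\T\G\bu\ge c$, and hence $\sigma^2\ge c$. Lyapunov's central limit theorem and Slutsky's lemma complete the proof.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Bahadur(1966)]{bahadur}
Bahadur, R.~R. (1966). A note on quantiles in large samples. \emph{Ann. Math. Statist.} 37, 577--580.

\bibitem[Bickel(1975)]{bickel}
Bickel, P.~J. (1975). One-step Huber estimates in the linear model. \emph{J. Amer. Statist. Assoc.} 70, 428--434.

\bibitem[Cai and Liu(2011)]{cailiu}
Cai, T. and W.~Liu (2011). Adaptive thresholding for sparse covariance matrix estimation. \emph{J. Amer. Statist. Assoc.} 106, 672--684.

\bibitem[Cai et~al.(2010)]{czz}
Cai, T.~T., C.-H. Zhang, and H.~H. Zhou (2010). Optimal rates of convergence for covariance matrix estimation. \emph{Ann. Statist.} 38, 2118--2144.

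\bibitem[Chen et~al.(2019)]{clz}
Chen, X., W.~Liu, and Y.~Zhang (2019). Quantile regression under memory constraint. \emph{Ann. Statist.} 47, 3244--3273. arXiv:1810.08264.

\bibitem[Cortes and Vapnik(1995)]{cortes}
Cortes, C. and V.~Vapnik (1995). Support-vector networks. \emph{Machine Learning} 20, 273--297.

\bibitem[Fernandes et~al.(2021)]{fgh}
Fernandes, M., E.~Guerre, and E.~Horta (2021). Smoothing quantile regressions. \emph{J. Bus. Econom. Statist.} 39, 338--357.

\bibitem[He et~al.(2023)]{hptz}
He, X., X.~Pan, K.~M. Tan, and W.-X. Zhou (2023). Smoothed quantile regression with large-scale inference. \emph{J. Econometrics} 232, 367--388. arXiv:2012.05187.

\bibitem[He and Shao(2000)]{heshao}
He, X. and Q.-M. Shao (2000). On parameters of increasing dimensions. \emph{J. Multivariate Anal.} 73, 120--135.

\bibitem[Horowitz(1998)]{horowitz}
Horowitz, J.~L. (1998). Bootstrap methods for median regression models. \emph{Econometrica} 66, 1327--1351.

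\bibitem[Kaplan and Sun(2017)]{kaplansun}
Kaplan, D.~M. and Y.~Sun (2017). Smoothed estimating equations for instrumental variables quantile regression. \emph{Econometric Theory} 33, 105--157.

\bibitem[Koo et~al.(2008)]{koo}
Koo, J.-Y., Y.~Lee, Y.~Kim, and C.~Park (2008). A Bahadur representation of the linear support vector machine. \emph{J. Mach. Learn. Res.} 9, 1343--1368.

\bibitem[Rybak et~al.(2025)]{rbz}
Rybak, J., H.~Battey, and W.-X. Zhou (2025). On inference for the support vector machine. \emph{J. Mach. Learn. Res.} 26(85), 1--54.

\bibitem[Tan et~al.(2022)]{tbz}
Tan, K.~M., H.~Battey, and W.-X. Zhou (2022). Communication-constrained distributed quantile regression with optimal statistical guarantees. \emph{J. Mach. Learn. Res.} 23. arXiv:2110.13113.

\bibitem[Wang et~al.(2019)]{wycl}
Wang, X., Z.~Yang, X.~Chen, and W.~Liu (2019). Distributed inference for linear support vector machine. \emph{J. Mach. Learn. Res.} 20, 1--41. arXiv:1811.11922.

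\bibitem[Zhou et~al.(2026)]{zxz}
Zhou, S., J.~Xia, and J.~Zhang (2026). Statistical inference for smoothed support vector machines in high dimensions: from offline to online data. arXiv:2605.15911.

\end{thebibliography}

\end{document}
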